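# A short proof of the cubic convergence of the two-step Ulm-Chebyshev-like Cayley transform method with multiple eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma, Li and Zhang showed that their two-step method for symmetric inverse eigenvalue problems with multiple eigenvalues converges locally with cubic root rate. We give a short, self-contained proof under their assumptions: the relative generalized Jacobian matrices at the solution are nonsingular, the starting point is near the solution and yields a matrix with simple eigenvalues, and the initial approximate inverse Jacobian is accurate enough. The proof measures the approximate eigenvectors by a residual, so it needs no perturbation theory for eigenvectors. It applies to every pattern of multiplicities.

**Keywords:** inverse eigenvalue problems; multiple eigenvalues; Cayley transform; residual; cubic root-convergence

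**Mathematics Subject Classification:** 15A18, 65F15, 65F18

## 1. Introduction

Fix real symmetric $n\times n$ matrices $A_0,\dots,A_n$, and for $\mathbf c\in\mathbb R^n$ put

$$A(\mathbf c)=A_0+\sum_{j=1}^n c_jA_j. \tag{1.1}$$

Write $\lambda_1(\mathbf c)\le\dots\le\lambda_n(\mathbf c)$ for its eigenvalues. Given $\lambda_1^*\le\dots\le\lambda_n^*$, the inverse eigenvalue problem (IEP) asks for a solution $\mathbf c^*$ of

$$\mathbf f(\mathbf c):=(\lambda_1(\mathbf c)-\lambda_1^*,\dots,\lambda_n(\mathbf c)-\lambda_n^*)^T=\mathbf 0. \tag{1.2}$$

Inverse Toeplitz and discrete Sturm-Liouville problems have this form; see [1].

Friedland, Nocedal and Overton [2] studied Newton-like methods for (1.2), one of which updates approximate eigenvectors by a Cayley transform. When prescribed eigenvalues coincide, $\mathbf f$ may fail to be differentiable at $\mathbf c^*$. Sun and Sun [3] introduced the relative generalized Jacobian for this situation, and Shen, Li and Jin [4, 5] used it to analyze inexact and Ulm-like Cayley transform methods. Aishima [6] gave a quadratically convergent method without Cayley transforms.

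Third-order methods came later. Ma [7] combined the Cayley transform with an inverse-free two-step iteration (see Ezquerro and Hernández [8]) in the case of distinct eigenvalues. For multiple eigenvalues, Wang and Shen [9] proved cubic root-convergence of another two-step method, and Ma, Li and Zhang [10, Theorem 4.1] proved it for an extension of the method of [7]. This last theorem is our subject.

The proof in [10], the only earlier one known to us, follows [2, 4, 5]. At each stage it builds an exact eigenvector matrix near the computed matrix $P$, using a spectral projection and a QR factorization, and compares the two through a matrix logarithm. It relies on quoted perturbation estimates and on controlling the drift of the Jacobians from the initial one. The recent analysis [11] of a related singular value method also constructs nearby exact singular vectors, by polar decomposition.

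We work instead with the residual $P^TA(\mathbf c^*)P-\operatorname{diag}(\lambda_i^*)$. A one-line identity shows that its entries at positions with $\lambda_i^*=\lambda_j^*$ are of second order, and the Cayley step cancels the other entries to first order. The two halves of an iteration are the same map, so one estimate and one induction prove the theorem. We use the assumptions of [10], including the conditions on the starting data in its Lemma 4.5. Beyond elementary linear algebra, the only result we quote is Weyl's inequality.

The ingredients have precedents. The linearization of the Cayley step is that of [2]. Lemma 2.1 is known from [3], and we reprove it. Lemma 2.2 is a form of the classical quadratic residual bound for Rayleigh quotients [12, Chapter 11]; it replaces the second-order estimate for the matrix logarithm in [10, (2.13)]. Bounding the approximate inverses through their own recursion is standard for Ulm-type methods; see, for example, [13]. Our contribution is to run the whole analysis on the residual.

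Section 2 contains the notation and two lemmas, Section 3 recalls the method, and Section 4 proves the theorem. Section 5 gives two examples, which the proof does not use.

## 2. Preliminaries

Throughout, $\mathbf c^*$ solves (1.2), $\boldsymbol\lambda^*=(\lambda_1^*,\dots,\lambda_n^*)^T$ and $\Lambda^*=\operatorname{diag}(\boldsymbol\lambda^*)$. Any multiplicities are allowed. This includes the case $\lambda_1^*=\dots=\lambda_t^*<\lambda_{t+1}^*<\dots<\lambda_n^*$ treated in [10].

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf d(M)$ is the vector of diagonal entries of $M$. Fix $\alpha,g>0$ such that

$$\|A(\mathbf c)-A(\mathbf c')\|\le\alpha\|\mathbf c-\mathbf c'\|\ \text{ for all }\mathbf c,\mathbf c',\qquad |\lambda_i^*-\lambda_j^*|\ge g\ \text{ whenever }\lambda_i^*\ne\lambda_j^*.$$

### 2.1. Relative generalized Jacobian

For an orthogonal matrix $P=[\mathbf p_1,\dots,\mathbf p_n]$, define $J(P)$ by $[J(P)]_{ij}=\mathbf p_i^TA_j\mathbf p_i$. Equivalently,

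$$J(P)(\mathbf c-\mathbf c')=\mathbf d\big(P^T(A(\mathbf c)-A(\mathbf c'))P\big). \tag{2.1}$$

Consequently, for orthogonal $P$ and $P'$,

$$\|J(P)\|\le\sqrt n\,\alpha,\qquad \|J(P)-J(P')\|\le2\sqrt n\,\alpha\,\|P-P'\|. \tag{2.2}$$

Let $\mathcal Q(\mathbf c)$ be the set of orthogonal $Q$ with $Q^TA(\mathbf c)Q=\operatorname{diag}(\lambda_1(\mathbf c),\dots,\lambda_n(\mathbf c))$. Let $S$ be the set of $\mathbf c$ for which $A(\mathbf c)$ has simple eigenvalues. For $\mathbf c\in S$, the matrix $J(Q)$ is the same for all $Q\in\mathcal Q(\mathbf c)$ and is the Jacobian $\mathbf f'(\mathbf c)$. For $\mathbf c^*$ in the closure $\operatorname{cl}S$, the relative generalized Jacobian [3] is

$$\partial_{Q|S}\mathbf f(\mathbf c^*)=\Big\{\lim_{m\to\infty}\mathbf f'(\mathbf x^m)\ :\ \mathbf x^m\in S,\ \mathbf x^m\to\mathbf c^*\Big\}.$$

**Lemma 2.1.** *Suppose that $\mathbf c^*\in\operatorname{cl}S$ and every matrix in $\partial_{Q|S}\mathbf f(\mathbf c^*)$ is nonsingular. Then there are $\delta_0,\xi>0$ such that $\mathbf f'(\mathbf c)$ is invertible and $\|\mathbf f'(\mathbf c)^{-1}\|\le\xi$ for all $\mathbf c\in S$ with $\|\mathbf c-\mathbf c^*\|\le\delta_0$.*

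*Proof.* Otherwise the least singular value of $\mathbf f'(\mathbf x^m)$ tends to zero along some sequence $\mathbf x^m\to\mathbf c^*$ in $S$. These matrices are bounded by (2.2), so a subsequence converges to a singular element of $\partial_{Q|S}\mathbf f(\mathbf c^*)$, a contradiction. □

### 2.2. Preliminary results

The *residual* of an orthogonal matrix $P$ is

$$D(P)=P^TA(\mathbf c^*)P-\Lambda^*.$$

**Lemma 2.2.** *Let $P$ be orthogonal and $D=D(P)$. If $\lambda_i^*=\lambda_j^*$, and in particular if $i=j$, then $|D_{ij}|\le\|D\|^2/g$.*

*Proof.* The symmetric matrix $N=P^TA(\mathbf c^*)P-\lambda_i^*I$ has eigenvalues $\lambda_l^*-\lambda_i^*$, $1\le l\le n$. Its Moore-Penrose inverse therefore satisfies $\|N^\dagger\|\le1/g$. Since $N-D=\Lambda^*-\lambda_i^*I$ annihilates the coordinate vectors $\mathbf e_i$ and $\mathbf e_j$,

$$D_{ij}=\mathbf e_i^TN\mathbf e_j=\mathbf e_i^TNN^\dagger N\mathbf e_j=(D\mathbf e_i)^TN^\dagger(D\mathbf e_j).$$

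The bound follows. □

If $Y$ is skew-symmetric, then $\|(I-\frac12Y)\mathbf x\|\ge\|\mathbf x\|$ for all $\mathbf x$. Hence $W=(I-\frac12Y)^{-1}$ exists and $\|W\|\le1$. The Cayley transform $U=(I+\frac12Y)W$ is orthogonal and satisfies $U=I+YW=I+Y+\frac12Y^2W$. Thus

$$\|U-I\|\le\|Y\|,\qquad\|U-I-Y\|\le\tfrac12\|Y\|^2. \tag{2.3}$$

## 3. The two-step Ulm-Chebyshev-like Cayley transform method

For $B\in\mathbb R^{n\times n}$, $\mathbf c\in\mathbb R^n$ and orthogonal $P$, define the *half-step* $(\mathbf c^+,P^+)=T_B(\mathbf c,P)$ by

$$\mathbf c^+=\mathbf c-B\big(\mathbf d(P^TA(\mathbf c)P)-\boldsymbol\lambda^*\big), \tag{3.1}$$

$$Y_{ij}=\begin{cases}0,&\lambda_i^*=\lambda_j^*,\\[1mm] \dfrac{[P^TA(\mathbf c^+)P]_{ij}}{\lambda_j^*-\lambda_i^*},&\lambda_i^*\ne\lambda_j^*,\end{cases} \tag{3.2}$$

$$P^+=P\big(I+\tfrac12Y\big)\big(I-\tfrac12Y\big)^{-1}. \tag{3.3}$$

The matrix $Y$ is skew-symmetric, so $P^+$ is always defined and orthogonal.

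**Algorithm I** [10]. Write $J_k=J(P_k)$.

**Step 1.** Choose $\mathbf c^0$, $P_0\in\mathcal Q(\mathbf c^0)$ and $B_0$ with $\|I-B_0J_0\|\le\mu$.

**Step 2.** For $k=0,1,\dots$, set

$$(\mathbf y^k,\hat P_k)=T_{B_k}(\mathbf c^k,P_k),\qquad(\mathbf c^{k+1},P_{k+1})=T_{B_k}(\mathbf y^k,\hat P_k),$$

$$B_{k+1}=B_k+B_k(2I-J_{k+1}B_k)(I-J_{k+1}B_k).$$

**Remark 3.1.** The two half-steps are Steps 2(a)–(c) and 2(d)–(g) of [10]. Indeed, the vectors $J_k\mathbf c^k+\mathbf b^k$ and $\hat{\boldsymbol\lambda}(\mathbf y^k)$ there are $\mathbf d(P_k^TA(\mathbf c^k)P_k)$ and $\mathbf d(\hat P_k^TA(\mathbf y^k)\hat P_k)$. The matrix written $J(\mathbf c^{k+1})$ in Step 2(i) of [10] is $J_{k+1}$, as in the proof given there.

**Remark 3.2.** Put $L_k=I-B_kJ_{k+1}$. Since $B_k(I-J_{k+1}B_k)=L_kB_k$, the last update gives

$$B_{k+1}=(I+L_k+L_k^2)B_k,\qquad I-B_{k+1}J_{k+1}=L_k^3. \tag{3.4}$$

## 4. Convergence analysis

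We measure errors by

$$r(\mathbf c,P)=\max\Big\{\|\mathbf c-\mathbf c^*\|,\ \frac{\|D(P)\|}{2\alpha}\Big\},\qquad \varepsilon(\mathbf c,P,B)=\max\big\{r(\mathbf c,P),\ \|I-BJ(P)\|\big\},$$

and write $\varepsilon_k=\varepsilon(\mathbf c^k,P_k,B_k)$.

**Lemma 4.1.** *For each $\beta>0$ there is $K\ge1$ with the following property. Let $P$ be orthogonal, $\|B\|\le2\beta$, $r=r(\mathbf c,P)$ and $\varepsilon=\varepsilon(\mathbf c,P,B)\le1$. Then $(\mathbf c^+,P^+)=T_B(\mathbf c,P)$ satisfies*

$$r(\mathbf c^+,P^+)\le K\varepsilon r,\qquad\|P^+-P\|\le Kr,\qquad\varepsilon(\mathbf c^+,P^+,B)\le K\varepsilon. \tag{4.1}$$

*Proof.* Here $O(s)$ denotes a quantity of norm at most $Cs$, where $C$ depends only on $n,\alpha,g,\|\Lambda^*\|$ and $\beta$. Note that $r\le\varepsilon\le1$ and $D:=D(P)=O(r)$. By (2.1), (3.1) and Lemma 2.2,

$$\mathbf c^+-\mathbf c^*=(I-BJ(P))(\mathbf c-\mathbf c^*)-B\,\mathbf d(D)=O(\varepsilon r). \tag{4.2}$$

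Hence $P^TA(\mathbf c^+)P=\Lambda^*+D+F$ with $F=O(\varepsilon r)$, and (3.2) gives $Y=O(r)$. Write $P^+=PU$. By (2.3), $P^+-P=O(r)$ and $U=I+Y+O(r^2)$. Therefore

$$D(P^+)=U^T(\Lambda^*+D)U-\Lambda^*=D+\Lambda^*Y-Y\Lambda^*+O(r^2).$$

By (3.2),

$$[D+\Lambda^*Y-Y\Lambda^*]_{ij}=\begin{cases}D_{ij},&\lambda_i^*=\lambda_j^*,\\-F_{ij},&\lambda_i^*\ne\lambda_j^*.\end{cases}$$

Both are $O(\varepsilon r)$, the first by Lemma 2.2. So $D(P^+)=O(\varepsilon r)$, which with (4.2) gives $r(\mathbf c^+,P^+)=O(\varepsilon r)$. Finally, (2.2) gives

$$\|I-BJ(P^+)\|\le\varepsilon+2\beta\|J(P^+)-J(P)\|=O(\varepsilon),$$

and the third estimate follows. □

**Lemma 4.2.** *Let $\beta>0$, let $K$ be as in Lemma 4.1, and put $\tau=1/(4K^3)$. Suppose that $0<\delta\le\tau/2$ and that Algorithm I starts with*

$$\|\mathbf c^0-\mathbf c^*\|\le\delta,\qquad\|I-B_0J_0\|\le\delta,\qquad\|B_0\|\le\beta.$$

*Then, for every $k\ge0$,*

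$$\varepsilon_k\le\tau(\delta/\tau)^{3^k},\qquad\|B_k\|\le(2-2^{-k})\beta, \tag{4.3}$$

$$\varepsilon_{k+1}\le\varepsilon_k^3/\tau^2,\qquad\|P_{k+1}-P_k\|\le2K\varepsilon_k. \tag{4.4}$$

*Proof.* Weyl's inequality [14, Section 8.1] states that corresponding ordered eigenvalues of symmetric matrices $M$ and $M'$ differ by at most $\|M-M'\|$. Since $P_0\in\mathcal Q(\mathbf c^0)$, it yields

$$\|D(P_0)\|\le\|A(\mathbf c^*)-A(\mathbf c^0)\|+\max_i|\lambda_i(\mathbf c^0)-\lambda_i^*|\le2\alpha\delta.$$

Thus (4.3) holds for $k=0$.

Assume (4.3) for some $k$. Then $\varepsilon_k\le2^{-k-1}\tau$, and in particular $K^2\varepsilon_k\le1$. Lemma 4.1, applied to the first half-step, gives

$$r(\mathbf y^k,\hat P_k)\le K\varepsilon_k^2,\qquad\varepsilon(\mathbf y^k,\hat P_k,B_k)\le K\varepsilon_k\le1.$$

It therefore applies to the second half-step too, and we obtain

$$r(\mathbf c^{k+1},P_{k+1})\le K^3\varepsilon_k^3,\qquad\|L_k\|\le K^2\varepsilon_k\le1,\qquad\|P_{k+1}-P_k\|\le K\varepsilon_k+K^2\varepsilon_k^2\le2K\varepsilon_k.$$

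By (3.4), it follows that $\varepsilon_{k+1}\le K^6\varepsilon_k^3\le\varepsilon_k^3/\tau^2$ and

$$\|B_{k+1}\|\le(1+2\|L_k\|)\|B_k\|\le\|B_k\|+4\beta K^2\varepsilon_k\le\|B_k\|+2^{-k-1}\beta.$$

This proves (4.4) for $k$ and (4.3) for $k+1$. □

We now obtain [10, Theorem 4.1]. We spell out the starting conditions and the estimates that give "locally cubic convergent" its meaning there; they appear in [10, Lemma 4.5].

**Theorem 4.1.** *Let $\mathbf c^*\in\operatorname{cl}S$ solve (1.2), and suppose that every matrix in $\partial_{Q|S}\mathbf f(\mathbf c^*)$ is nonsingular. Then there are constants $0<\delta_1<\tau\le1$ and $C>0$ with the following property. If $0<\delta\le\delta_1$, $0\le\mu\le\delta$, and Algorithm I starts from $\mathbf c^0\in S$ with $\|\mathbf c^0-\mathbf c^*\|\le\delta$, then for all $k\ge0$*

$$\|\mathbf c^k-\mathbf c^*\|\le\tau\Big(\frac\delta\tau\Big)^{3^k},\qquad\|I-B_kJ_k\|\le\tau\Big(\frac\delta\tau\Big)^{3^k}. \tag{4.5}$$

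*Thus $\mathbf c^k\to\mathbf c^*$ with root order at least three. Moreover, each $J_k$ is invertible, and there is $Q_*\in\mathcal Q(\mathbf c^*)$ such that*

$$\|B_k\|\le C,\qquad\|J_k^{-1}\|\le C,\qquad\|P_k-Q_*\|\le C\tau\Big(\frac\delta\tau\Big)^{3^k}. \tag{4.6}$$

*Proof.* Take $\delta_0$ and $\xi$ from Lemma 2.1. Put $\beta=2\xi$, take $K$ and $\tau$ from Lemma 4.2, and let $\delta_1=\min\{\delta_0,\tau/2\}$. Since $J_0=\mathbf f'(\mathbf c^0)$,

$$\|B_0\|\le\|B_0J_0\|\,\|J_0^{-1}\|\le(1+\mu)\xi\le\beta.$$

Lemma 4.2 now gives (4.5) and $\|B_k\|\le2\beta$.

As $\|I-B_kJ_k\|\le\frac12$, we have $\|\mathbf x\|\le2\|B_kJ_k\mathbf x\|\le4\beta\|J_k\mathbf x\|$ for all $\mathbf x$. So $J_k$ is invertible and $\|J_k^{-1}\|\le4\beta$.

By (4.3) and (4.4), $\varepsilon_{k+1}\le\varepsilon_k/4$. Summing the second bound in (4.4) shows that $P_k$ converges to an orthogonal matrix $Q_*$, with $\|P_k-Q_*\|\le3K\varepsilon_k$. Since $D(Q_*)=\lim D(P_k)=0$, we have $Q_*\in\mathcal Q(\mathbf c^*)$. Take $C=\max\{4\beta,3K\}$. □

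**Remark 4.1.** The eigenvector error used in [10] is $E_k=[(I-\Pi)P_k^{(1)},\ P_k^{(2)}-Q^{(2)}(\mathbf c^*)]$. Here $\Pi$ is the eigenprojection of $A(\mathbf c^*)$ for $\lambda_1^*$, and the superscripts select the first $t$ and the last $n-t$ columns. Fix the signs of the simple eigenvectors by $Q^{(2)}(\mathbf c^*)=Q_*^{(2)}$. Since $(I-\Pi)Q_*^{(1)}=0$, we get $\|E_k\|\le2\|P_k-Q_*\|$. Hence (4.6) also gives the estimate [10, (4.22)], with a different constant factor.

**Remark 4.2.** The nonsingularity assumption and the condition $\mathbf c^0\in S$ serve only to bound $\|B_0\|$. Lemma 4.2 holds without them, for any $P_0\in\mathcal Q(\mathbf c^0)$, with a radius that depends on the bound $\beta$.

## 5. Examples

**Example 5.1.** The order three cannot be improved. Let $A(\mathbf c)=\operatorname{diag}(\mathbf c)$ and $\mathbf c^*=\boldsymbol\lambda^*$, with any multiplicities. On $S$, every $\mathbf f'(\mathbf c)$ is a permutation matrix, so Theorem 4.1 applies. Take $\mathbf c^0\ne\mathbf c^*$ with strictly increasing entries, $P_0=I$ and $B_0=(1-\mu)I$, where $0<\mu<1$. Then $P_k=I$, $B_k=(1-\mu^{3^k})I$ and

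$$\mathbf c^k-\mathbf c^*=\mu^{3^k-1}(\mathbf c^0-\mathbf c^*).$$

**Example 5.2.** Lemma 4.2 can apply when the hypothesis of Theorem 4.1 fails. Let

$$A(\mathbf c)=\begin{bmatrix}c_1&c_3&0\\c_3&c_2&0\\0&0&1+c_3\end{bmatrix},\qquad\boldsymbol\lambda^*=(0,0,1)^T,\qquad\mathbf c^*=\mathbf 0.$$

For $\mathbf c\in S$ near $\mathbf 0$, the first eigenvector is $(\cos\theta,\sin\theta,0)^T$, where $(c_1-c_2)\sin2\theta=2c_3\cos2\theta$. A direct calculation gives $\det\mathbf f'(\mathbf c)=\cos2\theta$. This vanishes at $\mathbf c=(0,0,s)^T$ for small $s\ne0$, so $\partial_{Q|S}\mathbf f(\mathbf 0)$ contains a singular matrix.

On the cone $|c_1-c_2|>2|c_3|$, however, $|\cos2\theta|\ge1/\sqrt2$, so $\mathbf f'(\mathbf c)^{-1}$ is bounded near $\mathbf 0$. By Lemma 4.2, Algorithm I with $B_0=J_0^{-1}$ converges with root order at least three from every point of this cone close enough to $\mathbf 0$.

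## 6. Conclusions

The convergence theorem of [10] follows from the residual identity in Lemma 2.2, one estimate for a half-step, and an induction. Under the hypotheses of Theorem 4.1, the argument covers arbitrary multiplicities and shows that the eigenvector matrices converge. It also gives the one-step bound $\varepsilon_{k+1}\le\varepsilon_k^3/\tau^2$ for the combined error. As in [10], the result is local and concerns exact arithmetic.

## References

1. M. T. Chu, G. H. Golub, *Inverse eigenvalue problems: theory, algorithms, and applications*, Oxford University Press, 2005.
2. S. Friedland, J. Nocedal, M. L. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, *SIAM J. Numer. Anal.*, **24** (1987), 634–667.
3. D. F. Sun, J. Sun, Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems, *SIAM J. Numer. Anal.*, **40** (2003), 2352–2367.
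4. W. P. Shen, C. Li, X. Q. Jin, An inexact Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *Inverse Problems*, **31** (2015), 085007.
5. W. P. Shen, C. Li, X. Q. Jin, An Ulm-like Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *Numer. Math. Theor. Methods Appl.*, **9** (2016), 664–685.
6. K. Aishima, *A quadratically convergent algorithm for inverse eigenvalue problems with multiple eigenvalues*, Technical Report METR 2017-17, The University of Tokyo, 2017.
7. W. Ma, Two-step Ulm-Chebyshev-like Cayley transform method for inverse eigenvalue problems, *Int. J. Comput. Math.*, **99** (2022), 391–406.
8. J. A. Ezquerro, M. A. Hernández, An Ulm-type method with R-order of convergence three, *Nonlinear Anal. Real World Appl.*, **13** (2012), 14–26.
9. Y. Wang, W. Shen, An extended two-step method for inverse eigenvalue problems with multiple eigenvalues, *Numer. Math. Theor. Methods Appl.*, **16** (2023), 968–992.
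10. W. Ma, Z. Li, Y. Zhang, A two-step Ulm-Chebyshev-like Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *AIMS Mathematics*, **9** (2024), 22986–23011.
11. J. Fan, W. Shen, Y. Luo, E. Lou, A Cayley-free two-step algorithm for inverse singular value problems, arXiv:2602.00517, 2026.
12. B. N. Parlett, *The symmetric eigenvalue problem*, SIAM, 1998.
13. T. Kogan et al., Iterative process of order 2 without inverting the derivative, arXiv:2105.05740, 2021.
14. G. H. Golub, C. F. Van Loan, *Matrix computations*, 3rd ed., Johns Hopkins University Press, 1996.
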